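# A Short Proof of the Regret Bound for Unichain Average Reward Constrained MDPs with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Satheesh and Aggarwal (2026) bound the regret and constraint violation of a primal–dual natural actor–critic algorithm on unichain constrained MDPs by $\tilde O(\sqrt T)$, up to approximation errors. We give a short, self-contained proof for the same algorithm and loop sizes, on the parameter space $\mathbb R^d$ where its unprojected updates take place. The proof needs no convergence result for the critic, the natural gradient or the dual variable. It combines a first-moment bound on the updates with a recent observation that assumptions of this kind make every policy nearly optimal. The resulting bound is sharper and has no critic error term. A second short argument treats any convex parameter set that contains the iterates, with inner loops of length $\Theta(\log^2T)$.

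## 1 Introduction

An agent that runs indefinitely must often keep some resource or risk within a long-run budget. Average-reward constrained Markov decision processes (CMDPs) model this requirement.

For general policy classes, Xu et al. (2025) obtained order-optimal rates under ergodicity. Satheesh and Aggarwal (2026), henceforth SA, moved to unichain models, which allow periodicity and transient states. Their main theorem bounds the expected regret and constraint violation by

$$\tilde O\Big(T\big(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}}\big)+C_{\rm tar}^2C\sqrt T\Big).\tag{1}$$

Their proof tracks bias and mean-square error through a critic, a natural policy gradient (NPG) solver and a primal–dual iteration. It also imports several results from Xu et al. (2025) and Ganesh and Aggarwal (2025). How much of this does (1) require?

### 1.1 Challenges and Contributions

Regret arises from playing suboptimal policies and from changing policies along a single trajectory. We treat the two causes separately.

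**Suboptimality.** Uniform Fisher non-degeneracy and a uniform transfer error force every policy in the class to be nearly optimal. This principle appears in *Beyond Uniform Fisher Non-Degeneracy* (2026), and we claim no credit for it. We prove the version we need in Lemma 5. It settles the violation bound, but says nothing about the cost of changing policies.

**Policy changes.** This cost depends only on the expected length of an update. The obstacle is that the multi-level Monte Carlo (MLMC) estimates have variance of order $\log T$, while $\Theta(\log T)$ inner iterations come with constant step sizes. We use the moment of order $3/2$, which stays bounded.

Our contributions are:

- A proof of (1) with SA's stated loop sizes, without the $\epsilon_{\rm app}$ term and without the factor $C$ (Theorem 1).
- A supplementary proof of (1) for arbitrary convex parameter sets containing the iterates (Theorem 2). It is not needed for Theorem 1.

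Neither proof uses a lemma from the papers above.

**Table 1.** Ingredients of each proof, with $\tau=1+C_{\rm tar}$.

| Proof | Critic and NPG estimates | Primal–dual analysis | Burn-in events | Coefficient of $\sqrt T$ |
|---|---|---|---|---|
| SA | bias, mean-square error | imported lemmas | one per epoch | $C_{\rm tar}^2C$ |
| **Theorem 1** | **first moment only** | **none** | **one** | $\tau^2$ |
| Theorem 2 | bias, second moment | one potential | one | $\tau^2+C_{\rm hit}$ |

## 2 Formulation

The CMDP has finite state and action sets, a kernel $P$, a reward $r\in[0,1]$ and a constraint function $c\in[-1,1]$. Let $\pi^*$ be a stationary policy that maximizes the long-run average of $r$ while keeping that of $c$ nonnegative. Write $\nu^*$ for its long-run state–action frequencies and $J_g^*=\mathbb E_{\nu^*}g$, so that $J_c^*\ge0$.

The learner uses policies $\pi_\theta$, with $\theta$ in a convex set $\Theta\subseteq\mathbb R^d$. The score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ is defined at every pair, so $\pi_\theta>0$. Let $P_\theta$ be the induced transition matrix.

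**Assumption 1 (Unichain).** Each $P_\theta$ has exactly one recurrent class.

**Assumption 2 (Slater).** For some $\delta\in(0,1)$, some $\pi_{\bar\theta}$ has long-run average of $c$ at least $\delta$.

All the matrices $P_\theta$ have the same zero entries. Hence *the recurrent class $R$ does not depend on $\theta$*, and a trajectory that enters $R$ stays there through all policy changes.

Let $d_\theta$ be the stationary law, and let $T_R$ and $T_x$ be hitting times. The following constants are taken to be finite:

$$C_{\rm hit}=\sup_\theta\max_s\mathbb E^\theta_sT_R,\qquad C_{\rm tar}=\sup_\theta\max_{s\in R}\sum_{x\in R}d_\theta(x)\,\mathbb E_s^\theta T_x .$$

Put $C=C_{\rm hit}+C_{\rm tar}$ and $\tau=1+C_{\rm tar}$. If $|R|\ge2$, then $C_{\rm tar}\ge1/2$. If $|R|=1$, then $C_{\rm tar}=0$, and we read it as $1$ in (1).

We write $\mathbb E_\theta$ for expectation over a stationary transition $z=(s,a,s')$, and $J_g(\theta)=\mathbb E_\theta g$. Let $V_g^\theta$ solve the Bellman equation $V-P_\theta V=g_\theta-J_g(\theta)$, where $g_\theta(s)=\sum_a\pi_\theta(a|s)g(s,a)$. The advantage is $A_g^\theta=g-J_g(\theta)+PV_g^\theta-V_g^\theta$. Then

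$$\mathbb E_{\nu^*}A_g^\theta=J_g^*-J_g(\theta),\qquad \nabla J_g(\theta)=\mathbb E_\theta[A_g^\theta\psi_\theta].\tag{2}$$

The first identity holds because $s$ and $s'$ have the same law under $\nu^*$. The second is the policy gradient theorem (Sutton et al., 1999).

Let $\vartheta_t$ be the parameter in force at time $t$. For $T\ge3$, define

$$\mathrm{Reg}_T=\sum_{t<T}\big(J_r^*-r(s_t,a_t)\big),\qquad \mathrm{Vio}_T=-\sum_{t<T}J_c(\vartheta_t).$$

The minus sign follows SA's appendix. Their main-text display omits it.

## 3 Algorithm

We recall SA's Algorithm 1.

### 3.1 Primal-Dual Framework

Each epoch $k<K$ plays $\pi_{\theta_k}$ for $B$ burn-in steps, $H$ critic iterations and $H$ NPG iterations, all on one continuing trajectory. These produce $\eta_c^k$, $\omega_r^k$ and $\omega_c^k$. Starting from $\lambda_0=0$, the updates are

$$\omega_k=\omega_r^k+\lambda_k\omega_c^k,\qquad\theta_{k+1}=\theta_k+\alpha\omega_k,\qquad \lambda_{k+1}=\mathcal P_{[0,2/\delta]}(\lambda_k-\beta\eta_c^k).$$

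If the epochs end before time $T$, the last policy is kept.

### 3.2 Multi-Level Monte Carlo

Let $f$ be a vector-valued function of a transition, and let $f^j$ be its average over the next $2^j$ transitions. Draw an independent level $Q$ with $\Pr(Q=j)=2^{-j}$ for $j\ge1$, and set

$$\hat f=f^0+\mathbb I\{2^Q\le T_{\max}\}\,2^Q(f^Q-f^{Q-1}).$$

Only the transitions needed for $\hat f$ are played.

**Lemma 1 (Poisson equation).** For $u:R\to\mathbb R^n$, the equation $v-P_\theta v=u-\mathbb E_\theta u$ on $R$ has a solution with $\|v\|_\infty\le C_{\rm tar}\|u\|_\infty$. Any two solutions differ by a constant.

**Lemma 2 (MLMC moments).** Suppose the trajectory starts in $R$, $\|f\|\le\sigma$ on transitions from $R$, and $T_{\max}\ge2$. Then

$$\|\mathbb E\hat f-\mathbb E_\theta f\|\le\frac{4\tau\sigma}{T_{\max}},\qquad \mathbb E\|\hat f\|^{3/2}\le(17\sqrt\tau\,\sigma)^{3/2},\qquad \mathbb E\|\hat f\|^2\le25\tau\sigma^2\log_2T_{\max}.$$

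Both lemmas are proved in Appendix B.

**Technical Novelty.** The middle bound does not grow with $T_{\max}$, which is what permits constant inner step sizes.

### 3.3 Estimation Procedures

For each $g\in\{r,c\}$, take features $\phi=\phi_g$ with $\|\phi\|\le1$. A critic $\xi=(\eta,\zeta)$ has temporal-difference error

$$\mathrm{td}_\xi(z)=g(s,a)-\eta+\zeta^\top(\phi(s')-\phi(s)).$$

Both inner loops start at $x_0=0$ and have the form

$$x_{h+1}=x_h-\gamma\hat f_h,\qquad f_h(z)=\mathbf A(z)x_h-\mathbf b(z).\tag{3}$$

The critic loop outputs $\xi_g^k=(\eta_g^k,\zeta_g^k)$. It uses $\gamma=\gamma_\xi$ and

$$\mathbf A=\begin{pmatrix}c_\gamma&0\\ \phi(s)&\phi(s)(\phi(s)-\phi(s'))^\top\end{pmatrix},\qquad \mathbf b=g(s,a)\begin{pmatrix}c_\gamma\\ \phi(s)\end{pmatrix}.$$

The NPG loop outputs $\omega_g^k$. It uses $\gamma=\gamma_\omega$, $\mathbf A=\psi_{\theta_k}\psi_{\theta_k}^\top$ and $\mathbf b=\mathrm{td}_{\xi_g^k}\psi_{\theta_k}$.

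## 4 Assumptions

The following are SA's assumptions. Each is required for all $\theta\in\Theta$ and $g\in\{r,c\}$.

### 4.1 Critic Approximation

Let $\epsilon_{\rm app}=\sup_{\theta,g}\inf_\zeta\frac12\mathbb E_\theta(V_g^\theta(s)-\zeta^\top\phi_g(s))^2$ and $M_\theta^g=\mathbb E_\theta[\phi_g(s)(\phi_g(s)-\phi_g(s'))^\top]$.

**Assumption 3 (Critic matrix).** For some $\kappa\in(0,1]$, we have $x^\top M_\theta^gx\ge\kappa\|x\|^2$ on $\ker(M_\theta^g)^\perp$.

SA call this constant $\lambda$. We keep that letter for the dual variable.

### 4.2 Policy Parameterization

**Assumption 4 (Score).** $\|\psi_\theta\|\le G_1$, and $\psi_\theta$ is $G_2$-Lipschitz in $\theta$.

**Assumption 5 (Fisher non-degeneracy).** $F_\theta=\mathbb E_\theta[\psi_\theta\psi_\theta^\top]\succeq\mu I$ for some $\mu>0$.

The transfer error is

$$\epsilon_{\rm bias}=\sup_{\theta\in\Theta,\ \lambda\in[0,2/\delta]}\tfrac12\,\mathbb E_{\nu^*}\big(A^\theta_{r+\lambda c}-\psi_\theta^\top F_\theta^{-1}\nabla J_{r+\lambda c}(\theta)\big)^2 .$$

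SA leave the range of $\lambda$ implicit. We take it from Xu et al. (2025), whose lemma they invoke. By (2) and Cauchy–Schwarz, each such $g=r+\lambda c$ satisfies

$$\big|J_g^*-J_g(\theta)-(\mathbb E_{\nu^*}\psi_\theta)^\top F_\theta^{-1}\nabla J_g(\theta)\big|\le\sqrt{2\epsilon_{\rm bias}}.\tag{4}$$

**Comments on $\Theta$.** The algorithm never projects $\theta_k$, and SA apply the assumptions at every iterate. So either $\Theta=\mathbb R^d$, or one must add the hypothesis that the iterates stay in $\Theta$. Theorem 1 covers the first reading and Theorem 2 the second.

## 5 Theoretical Analysis

We bound the length of the updates, then the suboptimality of the policies, and then combine the two.

### 5.1 Stability of the Critic and NPG Estimates

**Lemma 3 (Linear recursions).** Run (3) under $\pi_\theta$ from a state in $R$. Suppose $\|\mathbf A\|\le L$, $\|\mathbf b\|\le D$ and $x^\top(\mathbb E_\theta\mathbf A)x\ge m\|x\|^2$ for all $x$, where $m,D>0$. If

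$$\gamma\le\frac{m^2}{(136L\sqrt\tau)^3}\qquad\text{and}\qquad T_{\max}\ge\frac{64\tau L}{m},\tag{5}$$

then $\mathbb E\|x_h\|\le4D/m$ for every $h$.

Call the parameters *admissible* if $B\ge4C_{\rm hit}\log T$, $c_\gamma\ge(\kappa+\kappa^{-1})/2$, and (5) holds for both

$$(\gamma,m,L)=(\gamma_\xi,\ \kappa/2,\ c_\gamma+3)\qquad\text{and}\qquad(\gamma,m,L)=(\gamma_\omega,\ \mu,\ G_1^2).$$

SA take such a $B$ of order $\log T$, together with

$$c_\gamma=\kappa+\sqrt{\kappa^{-2}-1},\quad T_{\max}=\Theta(T),\quad\gamma_\xi=\frac{8\log T}{\kappa H},\quad\gamma_\omega=\frac{8\log T}{\mu H}.\tag{6}$$

These choices are admissible for $H=\lceil h_0\log T\rceil$ with a large enough constant $h_0$. The condition on $T_{\max}$ can fail only for $T=O(\tau)$, where (1) is trivial.

**Lemma 4 (Length of an update).** Let $\mathcal E=\{s_B\in R\}$. For admissible parameters and every $k$,

$$\mathbb E\big[\|\omega_k\|\mid\mathcal E\big]\le W:=\Big(1+\frac2\delta\Big)\frac{4G_1}{\mu}\Big(1+\frac{24(c_\gamma+1)}{\kappa}\Big).$$

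Both lemmas are proved in Appendix C.

### 5.2 Near-Optimality of the Policy Class

**Lemma 5.** If $\Theta$ contains the closed ball of radius $\varrho$ about $\theta$, then for $g\in\{r,c\}$,

$$|J_g^*-J_g(\theta)|\le\sqrt{2\epsilon_{\rm bias}}+3e^{-\mu\varrho/G_1}.$$

The proof is in Appendix D.

### 5.3 Regret and Constraint Violation Bounds

**Theorem 1 (Main regret bounds).** Let Assumptions 1–5 hold with $\Theta=\mathbb R^d$. More generally, it suffices that $\Theta$ contain the closed ball of radius $(G_1/\mu)\log T$ about every iterate. For admissible parameters,

$$\mathbb E\,\mathrm{Reg}_T\le T\sqrt{2\epsilon_{\rm bias}}+4\tau^2G_1W\alpha K+2B+4\tau+3,$$

$$\mathrm{Vio}_T\le T\sqrt{2\epsilon_{\rm bias}}+3\quad\text{almost surely}.$$

The first bound also holds for $-\mathbb E\sum_{t<T}c(s_t,a_t)$.

In particular, take (6) with $H=\Theta(\log T)$ as above, $K=\Theta(T/\log T)$ and $\alpha,\beta=\Theta(1/\sqrt T)$. Then all three quantities are at most $T\sqrt{2\epsilon_{\rm bias}}+O(\tau^2\sqrt T/\log T+B)$, which implies (1).

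**Proof Sketch of Theorem 1.** Lemma 5 compares $J_g^*$ with $J_g(\vartheta_t)$. In expectation, the differences $J_g(\vartheta_t)-g(s_t,a_t)$ telescope, except at the $K$ policy changes. By Lemmas 1 and 4, each change costs $O(\tau^2\alpha)$. Appendix D has the full proof.

**Theorem 2 (Other parameter sets).** Let Assumptions 1–5 hold on a convex $\Theta$ that almost surely contains the iterates. Take the same parameters, except that $H=\lceil h_0\tau\log^2T\rceil$ with $h_0$ a large enough constant. For large $T$, both $\mathbb E\,\mathrm{Reg}_T$ and $\mathbb E\,\mathrm{Vio}_T$ are at most

$$O\big(T(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}})\big)+\tilde O\big((\tau^2+C_{\rm hit})\sqrt T\big).$$

The proof is in Appendix E. SA's own argument also needs this longer loop. Their critic analysis imposes $\gamma_\xi\le\kappa/(24c_\gamma^2C_{\rm tar}^2\log T_{\max})$, which together with (6) forces $H=\Omega(\log^2T)$.

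## 6 Conclusion

On $\mathbb R^d$, the bound (1) follows from two facts: every policy is nearly optimal, and the algorithm moves slowly. The assumptions supply the first, and a single drift inequality supplies the second. Accurate estimation matters only when the iterates can approach the boundary of the region where the assumptions hold.

## Appendix A. Related Works

### A.1 Average-Reward Constrained MDPs

Xu et al. (2025) introduced the ergodic version of the algorithm, with an MLMC estimator of the type used by Dorfman and Levy (2022). Naskar and Aggarwal (2026) extend that analysis to neural critics, again under ergodicity. SA's is the only earlier proof of (1) that we know.

Appendix E keeps the general plan of these works. Its potential comes from Agarwal et al. (2021) and Ding et al. (2020). Its second step is Céa's Galerkin argument, applied to the Dirichlet form that also appears in Liu and Olshevsky (2021).

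### A.2 Unichain MDPs

The use of $C_{\rm hit}$ and $C_{\rm tar}$ in this setting, and the description of the critic's kernel, come from Ganesh and Aggarwal (2025). Lee and Ryu (2026) exploit the fact that positive policies share their recurrent classes. The hitting-time formula in Lemma 1 is classical (Aldous and Fill, 2002), and SA already analyze MLMC through the Poisson equation. Telescoping value functions across policy changes is standard (Wei et al., 2020). Moments of order below two are a familiar tool for heavy-tailed noise (Wang et al., 2021).

### A.3 Fisher Non-Degenerate Policies

Inequality (4) leads to the relaxed gradient domination of Ding et al. (2022). *Beyond Uniform Fisher Non-Degeneracy* (2026) observes that the uniform assumptions make the whole class nearly optimal. Our proof of Lemma 5 is a penalization argument in the manner of Ekeland (1974).

## Appendix B. Unichain MLMC Estimator

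**Proof of Lemma 1.** For $x\in R$, let $t_x(s)=\mathbb E^\theta_sT_x$. Conditioning on the first step gives $(I-P_\theta)t_x=1$ away from $x$. This function has $d_\theta$-mean zero, so

$$(I-P_\theta)t_x=1-\mathbb I_{\{x\}}/d_\theta(x).$$

Hence $v=-\sum_{x\in R}d_\theta(x)u(x)t_x$ solves the equation, and the definition of $C_{\rm tar}$ gives the bound. The difference of two solutions is harmonic on a finite irreducible class, so it is constant. ∎

**Proof of Lemma 2.** Scale so that $\sigma=1$, and put $Y_t=f(z_t)-\mathbb E_\theta f$, so that $\|Y_t\|\le2$. Apply Lemma 1 to $u(s)=\mathbb E[f(z)\mid s]$. From any $s\in R$,

$$\Big\|\mathbb E\sum_{t<n}Y_t\Big\|=\|v(s)-P_\theta^nv(s)\|\le2C_{\rm tar}.\tag{7}$$

Let $\ell=\lfloor\log_2T_{\max}\rfloor$. Averaging over $Q$ telescopes to $\mathbb E\hat f=\mathbb Ef^\ell$. So (7) with $n=2^\ell\ge T_{\max}/2$ gives the first claim.

Next, apply (7) from the state $s_{t+1}$, conditionally on $z_0,\dots,z_t$:

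$$\mathbb E\Big\|\sum_{t<n}Y_t\Big\|^2=\sum_{t<n}\mathbb E\Big[\|Y_t\|^2+2Y_t^\top\sum_{t<i<n}Y_i\Big]\le(4+8C_{\rm tar})n\le8\tau n .$$

The correction $2^j(f^j-f^{j-1})$ is the difference of two such sums of length $2^{j-1}$, so its $L^2$ norm is at most $4\sqrt{\tau2^j}$. For $1\le p\le2$, it follows that

$$\big(\mathbb E\|\hat f\|^p\big)^{1/p}\le1+4\sqrt\tau\,\Big(\sum_{j=1}^\ell2^{-j(1-p/2)}\Big)^{1/p}.$$

The sum is less than $8$ for $p=3/2$, and equals $\ell$ for $p=2$. ∎

## Appendix C. Critic and NPG Analysis

**Proof of Lemma 3.** Put $N_h=\sqrt{\|x_h\|^2+D^2/m^2}$, and let $\mathbb E_h$ condition on the past before iteration $h$. Since $m\le L$, we have $\|f_h\|\le2LN_h$. Also,

$$x_h^\top\mathbb E_\theta f_h\ge m\|x_h\|^2-D\|x_h\|\ge\tfrac m2N_h^2-D^2/m .$$

By Lemma 2 and (5), the bias of $\hat f_h$ is at most $mN_h/8$. Therefore

$$x_h^\top\mathbb E_h\hat f_h\ge\tfrac{3m}8N_h^2-D^2/m.\tag{8}$$

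For vectors $X\ne0$ and $Y$, consider $\|X+Y\|-\|X\|-X^\top Y/\|X\|$. It is at most $2\|Y\|$ by the triangle inequality, and at most $\|Y\|^2/(2\|X\|)$ by the AM–GM inequality. So it is at most the geometric mean of these bounds, $\|Y\|^{3/2}\|X\|^{-1/2}$.

Apply this with $X=(x_h,D/m)$ and $Y=(-\gamma\hat f_h,0)$. Using (8), Lemma 2, $N_h\ge D/m$ and finally (5),

$$\mathbb E_hN_{h+1}\le N_h-\tfrac{3\gamma m}8N_h+\gamma D+(34\gamma L\sqrt\tau)^{3/2}N_h\le\big(1-\tfrac{\gamma m}4\big)N_h+\gamma D .$$

Since $N_0=D/m$ and $\gamma m\le1$, induction gives $\mathbb EN_h\le4D/m$. ∎

**Proof of Lemma 4.** The event $\mathcal E$ is decided before the first inner loop, and on it every inner loop starts in $R$. Fix an epoch and $g$, and condition on the past at the start of the critic loop. Let $\Pi$ be the orthogonal projection onto $\ker(M_\theta^g)^\perp$.

For $x\in\ker M_\theta^g$, stationarity gives

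$$0=x^\top M_\theta^gx=\tfrac12\mathbb E_\theta\big(x^\top(\phi(s)-\phi(s'))\big)^2 .$$

Thus $(I-\Pi)\phi$ is constant on $R$. Replacing $\phi$ by $\Pi\phi$ therefore replaces each iterate $\zeta$ by $\Pi\zeta$, and leaves $\eta$, $\mathrm{td}_\xi$ and $\omega_g^k$ unchanged.

After this replacement, the critic runs in $\mathbb R\times\ker(M_\theta^g)^\perp$. On that space,

$$\xi^\top(\mathbb E_\theta\mathbf A)\xi\ge c_\gamma\eta^2-|\eta|\|\zeta\|+\kappa\|\zeta\|^2\ge\big(c_\gamma-\tfrac1{2\kappa}\big)\eta^2+\tfrac\kappa2\|\zeta\|^2\ge\tfrac\kappa2\|\xi\|^2 .$$

Lemma 3 with $L=c_\gamma+3$ and $D=c_\gamma+1$ gives $\mathbb E\|\xi_g^k\|\le8(c_\gamma+1)/\kappa$.

Given the past at the start of the NPG loop, Lemma 3 applies again, with $m=\mu$, $L=G_1^2$ and $D=G_1(1+3\|\xi_g^k\|)$. Take expectations and use $\lambda_k\le2/\delta$. ∎

## Appendix D. Unichain CMDP Regret Analysis

**Proof of Lemma 5.** Take $g=r+\lambda c$ with $\lambda\in\{0,2/\delta\}$. For either sign, put $u(x)=\pm(J_g^*-J_g(x))-\sqrt{2\epsilon_{\rm bias}}$. Then $u\le1+2\lambda$, and (4) gives

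$$u(x)\le(G_1/\mu)\|\nabla u(x)\|.\tag{9}$$

Suppose $u(\theta)>0$, and fix $0<q<\mu/G_1$. Let $x$ maximize $u(x)e^{-q\|x-\theta\|}$ over the ball, so that $u(x)>0$.

If $x$ were interior, we would have $u(y)\le u(x)e^{q\|y-x\|}$ for all $y$ near $x$. This gives $\|\nabla u(x)\|\le qu(x)$, contrary to (9). So $x$ lies on the boundary, and $u(\theta)\le(1+2\lambda)e^{-q\varrho}$. Letting $q\uparrow\mu/G_1$ yields

$$|J_g^*-J_g(\theta)|\le\sqrt{2\epsilon_{\rm bias}}+(1+2\lambda)e^{-\mu\varrho/G_1}.$$

The case $\lambda=0$ is the claim for $r$. Writing $c=\frac\delta2\big((r+\frac2\delta c)-r\big)$ gives the bound $\delta\sqrt{2\epsilon_{\rm bias}}+(\delta+2)e^{-\mu\varrho/G_1}$ for $c$, which suffices because $\delta<1$. ∎

**Proof of Theorem 1.** Let $g\in\{r,c\}$. Lemma 5 gives

$$\sum_{t<T}|J_g^*-J_g(\vartheta_t)|\le T\sqrt{2\epsilon_{\rm bias}}+3.$$

Since $J_c^*\ge0$, this bounds $\mathrm{Vio}_T$. The other claims follow once we show that

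$$\Big|\mathbb E\sum_{t<T}\big(J_g(\vartheta_t)-g(s_t,a_t)\big)\Big|\le4\tau^2G_1W\alpha K+2B+4\tau.\tag{10}$$

*Burn-in.* If $C_{\rm hit}=0$, then $\mathcal E$ is certain. Otherwise $C_{\rm hit}\ge1$, and by Markov's inequality each block of $\lfloor2C_{\rm hit}\rfloor$ steps reaches $R$ with probability at least $1/2$. Hence $\Pr(\mathcal E^c)\le2\cdot2^{-2\log T}\le2/T$. Each summand in (10) has absolute value at most $2$. So $\mathcal E^c$ and the times $t<B$ together contribute at most $4+2B$.

*One policy change.* Fix $s^\circ\in R$, and let $U_\theta=V_g^\theta-V_g^\theta(s^\circ)$ on $R$. Lemma 1 gives $\|U_\theta\|_\infty\le2C_{\rm tar}$. Subtracting the Bellman equations for $\theta'$ and $\theta$,

$$(I-P_{\theta'})(U_{\theta'}-U_\theta)(s)=\sum_a(\pi_{\theta'}-\pi_\theta)(a|s)\,(g+PU_\theta)(s,a)-\big(J_g(\theta')-J_g(\theta)\big).$$

Because $\sum_a\|\nabla\pi_\theta(a|s)\|\le G_1$, the sum over $a$ has absolute value at most $2\tau G_1\|\theta'-\theta\|$. The subtracted constant must be the $d_{\theta'}$-mean of that sum, and $U_{\theta'}-U_\theta$ vanishes at $s^\circ$. So Lemma 1 gives

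$$\|U_{\theta'}-U_\theta\|_\infty\le4\tau^2G_1\|\theta'-\theta\|.$$

*Telescoping.* On $\mathcal E$ and for $t\ge B$, the summand in (10) has the same conditional mean, given the past, as $U_{\vartheta_t}(s_{t+1})-U_{\vartheta_t}(s_t)$. These terms telescope except at policy changes. On every path, their sum therefore has absolute value at most

$$4C_{\rm tar}+4\tau^2G_1\alpha\sum_{k<K}\|\omega_k\|.$$

Take expectations, apply Lemma 4, and add the burn-in contribution. This proves (10). ∎

## Appendix E. Other Parameter Sets

**Proof of Theorem 2.** For large $T$ the parameters are admissible, and the epochs cover $T$ steps. The proof of (10) did not use Lemma 5, so it remains to bound the sums of $J_r^*-J_r(\vartheta_t)$ and $-J_c(\vartheta_t)$.

The event $\mathcal E^c$ contributes $O(1)$, so we condition on $\mathcal E$ throughout. Let $\mathbb E_k$ condition on the past up to the end of the burn-in of epoch $k$. We use the projected features of Appendix C. As in SA, implied constants may depend on $\kappa,\mu,G_1,G_2,\delta$ and the initial Kullback–Leibler divergence.

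*Step 1: inner loops.* Choose $h_0$ so that $\gamma\le m/(400\tau L^2\log_2T_{\max})$ in both loops. Expanding the square and using (8) and Lemma 2,

$$\mathbb E_hN_{h+1}^2\le(1-\gamma m/2)N_h^2+2\gamma D^2/m,\qquad\text{so}\qquad\mathbb EN_h^2\le4D^2/m^2 .$$

Let $\bar{\mathbf A}=\mathbb E_\theta\mathbf A$ and $x^*=\bar{\mathbf A}^{-1}\mathbb E_\theta\mathbf b$, so that $\|x^*\|\le D/m$. We have $\|I-\gamma\bar{\mathbf A}\|^2\le1-2\gamma m+\gamma^2L^2\le(1-\gamma m/2)^2$. The bias bound of Lemma 2 then gives

$$\|\mathbb Ex_{h+1}-x^*\|\le(1-\gamma m/2)\|\mathbb Ex_h-x^*\|+\frac{16\gamma\tau LD}{mT_{\max}}.$$

By (6), $\gamma mH/2\ge2\log T$. Hence $\|\mathbb Ex_H-x^*\|=O(D\tau/T)$.

*Step 2: the critic's fixed point.* For the critic, $x^*=\xi^*=(J_g(\theta),\zeta^*)$ and $\mathbb E_\theta[\mathrm{td}_{\xi^*}\Pi\phi(s)]=0$. Put $V=V_g^\theta$, $w=V-\zeta^{*\top}\phi$ and $\partial w=w(s)-w(s')$. Then

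$$\mathrm{td}_{\xi^*}=\big[g-J_g(\theta)+V(s')-V(s)\big]+\partial w .$$

The bracket has mean $A_g^\theta$ given $(s,a)$, and mean zero given $s$. Since $\mathbb E_\theta\partial w=0$ and $(I-\Pi)\phi$ is constant on $R$, we obtain $\mathbb E_\theta[\partial w\,\phi(s)]=0$. So for every $\zeta$,

$$\tfrac12\mathbb E_\theta(\partial w)^2=\mathbb E_\theta[w(s)\,\partial w]=\mathbb E_\theta\big[(V-\zeta^\top\phi)(s)\,\partial w\big].$$

Cauchy–Schwarz gives $\mathbb E_\theta(\partial w)^2\le8\epsilon_{\rm app}$. By (2), it follows that

$$\|\mathbb E_\theta[\mathrm{td}_{\xi^*}\psi_\theta]-\nabla J_g(\theta)\|\le G_1\sqrt{8\epsilon_{\rm app}}.$$

The target of the NPG loop, $F_\theta^{-1}\mathbb E_\theta[\mathrm{td}_\xi\psi_\theta]$, is affine and $(3G_1/\mu)$-Lipschitz in $\xi$. Applying Step 1 to the two loops in turn gives

$$\|\mathbb E_k\omega_k-F_{\theta_k}^{-1}\nabla J_{r+\lambda_kc}(\theta_k)\|+|\mathbb E_k\eta_c^k-J_c(\theta_k)|=O(\sqrt{\epsilon_{\rm app}}+\tau/T),$$

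$$\mathbb E_k\big[\|\omega_k\|^2+(\eta_c^k)^2\big]=O(1).$$

*Step 3: one potential.* For $y\in\{0,2/\delta\}$, let

$$\Phi_k=\frac1\alpha\mathbb E_{\nu^*}\log\frac{\pi^*(a|s)}{\pi_{\theta_k}(a|s)}+\frac{(\lambda_k-y)^2}{2\beta}\ \ge0 .$$

The score is Lipschitz and the projection is nonexpansive, so

$$\Phi_k-\Phi_{k+1}\ge(\mathbb E_{\nu^*}\psi_{\theta_k})^\top\omega_k+(\lambda_k-y)\eta_c^k-\tfrac{\alpha G_2}2\|\omega_k\|^2-\tfrac\beta2(\eta_c^k)^2 .$$

Take $\mathbb E_k$, and use Step 2, (4) and $\lambda_kJ_c^*\ge0$. With $\varepsilon=O(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}}+\tau/T+T^{-1/2})$, we get

$$J_r^*-J_r(\theta_k)-yJ_c(\theta_k)\le\Phi_k-\mathbb E_k\Phi_{k+1}+\varepsilon.\tag{11}$$

Let $n_k$ be the $\mathbb E_k$-expected number of steps of epoch $k$ that fall before time $T$. The length of an epoch has a fixed law and is independent of the past. Hence $n_k$ is nonincreasing in $k$. Moreover, $n_0\le B+2H(1+\log_2T_{\max})$ and $\mathbb E\sum_kn_k=T$.

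Multiply (11) by $n_k$ and sum, using $\sum_kn_k(\Phi_k-\Phi_{k+1})\le n_0\Phi_0$. With $\bar g=T^{-1}\mathbb E\sum_{t<T}J_g(\vartheta_t)$, this yields

$$J_r^*-\bar r-y\bar c\le\Delta:=\varepsilon+O(n_0/\sqrt T).\tag{12}$$

The choice $y=0$, together with (10), proves the regret bound.

*Step 4: violation.* Suppose $\bar c<0$. The pair $(\bar r,\bar c)$ is attained by an average of occupancy measures $d_\theta\pi_\theta$. Mix this average with the occupancy measure of $\pi_{\bar\theta}$ in the proportions $\delta:|\bar c|$, and call the result $\nu$. Then $\mathbb E_\nu c\ge0$.

Define a policy by $\pi(a|s)\propto\nu(s,a)$ on $R$, and by $\pi_{\bar\theta}$ elsewhere. It is positive, hence unichain, and $\nu$ is its occupancy measure. Optimality of $\pi^*$ gives $J_r^*\ge\delta\bar r/(\delta+|\bar c|)$, so $\bar r\le J_r^*+|\bar c|/\delta$. Now (12) with $y=2/\delta$ gives $|\bar c|\le\delta\Delta$. ∎

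## Appendix F. Limitations and Future Work

Theorem 1 inherits a weakness of its assumptions. When they hold on all of $\mathbb R^d$, the term $T\sqrt{\epsilon_{\rm bias}}$ already covers the worst policy in the class, so (1) does not certify that the algorithm improves on its starting point. Theorem 2 does not rely on this effect, but it assumes that the iterates stay in $\Theta$.

We do not cover $H=\Theta(\log T)$ when the iterates come close to the boundary of a proper subset $\Theta$. The step-size conditions in SA's proof exclude that case as well. It would be useful to analyze a variant that keeps its own iterates in a region of non-degenerate Fisher information.
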